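\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator*{\argmax}{argmax}

\title[]{Large deviations for the Hellinger loss of the Grenander estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, Grenander estimator, large deviations, number of steps, Airy function.}

\begin{document}
\begin{abstract}
We study the probability that the Hellinger loss $H$ of the Grenander estimator differs from its typical value by a constant factor. For a smooth, positive, strictly decreasing density we prove a large deviation principle at speed $n^{1/3}$, in which the density enters only as a constant factor in the speed. The rate function is strictly convex up to a threshold and linear beyond it. The remaining dependence on the density can be removed by counting the steps of the estimator. If there are $N_n$ steps, then $4\sqrt n\,H-\sqrt{N_n}$ is asymptotically normal with mean zero and variance $3/4$, and an explicit $p$-value based on $N_n$ stays correct, on the logarithmic scale, at exponentially small levels.
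\end{abstract}
\maketitle

\section{Introduction}
The maximum likelihood estimator $\hat f_n$ of a decreasing density $f$ was found in~\cite{Gre}, and its pointwise limit law in~\cite{PR}. Most of what is known about its global behavior rests on the inverse process of~\cite{G85}, whose limit was described by means of Airy functions in~\cite{G89}. This led to central limit theorems for the $L_1$-error~\cite{G85,GHL} and for $L_p$-errors~\cite{KL,Du}.

Lopuha\"a and Musta~\cite{LM} proved such a theorem for the Hellinger loss $H=H(\hat f_n,f)$, and found that its limiting variance is the same for all $f$. Smoothed estimators are treated in~\cite{LM2}. For the tails of $H$, empirical process theory~\cite{WS,vdG} gives exponential bounds at speed $n^{1/3}$, but not the exponent. A separate line of work concerns the number $N_n$ of steps, which acts as the number of degrees of freedom of an isotonic fit~\cite{MW}. Groeneboom~\cite{G11} proved a central limit theorem for the number of jumps of the limit process, and sketched its counterpart for $N_n$. Lemma~2.4 of that paper expresses the jump intensity in terms of the variance of Chernoff's distribution, which suggests that $N_n\approx16nH^2$.

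The result of~\cite{LM} raises the question of how much of the distribution of $H$, beyond its variance, is free of $f$. We show that the entire large deviation rate function is. The density enters only through the speed
\begin{equation}\label{eq:T}
T_n=n^{1/3}\int_0^1\left(\frac{f'(x)^2}{4f(x)}\right)^{1/3}\dd x .
\end{equation}
The rate function has a phase transition. Beyond a universal threshold it is linear, and the optimal cost is achieved by leaving an interval at the end of the support empty.

We obtain this from the joint exponential moments of $nH^2$ and $N_n$, which can be evaluated explicitly along one curve. On that curve $8nH^2$ behaves like a sum of $N_n$ independent copies of $VZ^2$, with $V$ uniform on $[0,1]$ and $Z$ an independent standard normal variable. This eliminates $T_n$ as well. At the scale of the central limit theorem we prove that
\[
\frac{16nH^2-N_n}{\sqrt{3N_n}}\to\mathcal N(0,1).
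\]
We are not aware of an earlier large deviation principle for a global error of $\hat f_n$, or of an earlier joint limit law for its loss and number of steps at a strictly decreasing density.

Section~\ref{sec:prep} gives the exact law of $\hat f_n$ and compares it with a Feynman--Kac semigroup. The limit theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:disc} comments on their scope.

\section{Definitions and preparatory results}\label{sec:prep}
Let $F_n$ be the empirical distribution function of a sample of size $n$ from a density $f$ on $[0,1]$ with distribution function $F$. Then $\hat f_n$ is the left derivative of the least concave majorant of $F_n$. A \emph{step} is a maximal interval on which $\hat f_n$ is constant and positive, $N_n$ is the number of steps, and
\[
A_n=8nH^2(\hat f_n,f)=4n\int_0^1\Big(\sqrt{\hat f_n(x)}-\sqrt{f(x)}\Big)^2\dd x .
\]
We assume throughout that
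\begin{itemize}
\item[(A1)] $f$ is differentiable on $[0,1]$, with $f(1)>0$ and $\sup_xf'(x)<0$;
\item[(A2)] $f'$ is H\"older continuous of order $\alpha\in(1/2,1]$.
\end{itemize}
Positive constants $c,C$ may change from line to line. They depend on $f$ only through bounds for $1/f(1)$, $1/\inf|f'|$ and the H\"older norm of $f'$. We abbreviate $T_n$ to $T$.

In the \emph{Poisson model}, $nF_n$ is a Poisson process with intensity $nf$. Put $p_k=k^ke^{-k}/k!$. The sample arises by conditioning on an event of probability $p_n\geq cn^{-1/2}$. We call an event \emph{negligible} if its probability decays faster than every power of $n$. This property passes from the Poisson model to the sample.

Let $\hat U_n(a)$ be the largest maximizer of $F_n(x)-ax$ on $[0,1]$, and let $g$ be the inverse of $f$, extended by the values $0$ and $1$. Define
\[
\gamma(x)=\left(\frac{nf'(x)^2}{4f(x)}\right)^{1/3},\qquad
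\tau(x)=\int_0^x\gamma(v)\dd v,\qquad a(u)=f(\tau^{-1}(u)),
\]
and
\[
Y_n(u)=\tau\big(\hat U_n(a(u))\big)-u,\qquad 0\le u\le T=\tau(1).
\]
This process decreases at unit speed, and jumps upward whenever $a(u)$ is the height of a step. Suppose that $|Y_n|\le K$ on an interval $I$, and that $\epsilon_K=(Kn^{-1/3})^\alpha$ is small. If $\phi(q)$ is one of $q-1$, $\log q$ and $2(1-q^{-1/2})$, a Taylor expansion gives
\begin{equation}\label{eq:layer}
n\int_{a(I)}\int_{g(a)}^{\hat U_n(a)}\phi\left(\frac a{f(x)}\right)\dd x\dd a
=\big(2+O(\epsilon_K)\big)\int_IY_n^2 .
\end{equation}
This is deterministic and applies to any decreasing step function. For the third choice of $\phi$, the double integral over all levels $a>0$, multiplied by $n$, equals $A_n/2$. Thus $A_n$ is close to $4\int Y_n^2$, and $N_n$ is close to the number of jumps of $Y_n$.

The usual strong approximation is not accurate enough at speed $n^{1/3}$, and it does not count steps. We therefore start from the exact law of $\hat f_n$, extending the representation for uniform samples in~\cite{GP}. Describe a step function $h$ by heights $a_1>\dots>a_N>0$ and positive integers $k_1,\dots,k_N$. Its $j$th step is $(x_{j-1},x_j]$, of length $\ell_j=k_j/(na_j)$, where $x_0=0$ and $x_N\le1$. With $d(a,b)=a\log(a/b)-a+b$, put
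\[
D_j=n\int_{x_{j-1}}^{x_j}d(a_j,f(x))\dd x,\qquad
D=n\int_0^1d(h,f)=\sum_jD_j+n(1-F(x_N)),
\]
and $A=4n\int(\sqrt h-\sqrt f)^2$. Since $d(a,b)\ge(\sqrt a-\sqrt b)^2$, we have $A\le4D$. Let $M(\lambda)=\E e^{-\lambda\mathcal A}$, where $\mathcal A$ is the area of a standard Brownian excursion.

\begin{lemma}\label{le:law}
In the Poisson model, the law of $\hat f_n$ is
\begin{equation}\label{eq:law}
e^{-D}\prod_{j=1}^Np_{k_j}m_j\frac{\mathrm da_j}{a_j}.
\end{equation}
Here $m_j\in(0,1]$ depends only on $(x_{j-1},k_j,a_j)$, and for small $\ell_j$,
\begin{equation}\label{eq:m}
\log m_j=\log M(\lambda_j)+O\big(\ell_j^\alpha(\lambda_j+\log2k_j)\big),
\qquad\lambda_j=\sqrt{k_j}\,\ell_j\frac{|f'(x_j)|}{f(x_j)}.
\end{equation}
For the sample, one restricts \eqref{eq:law} to $\sum k_j=n$ and divides by $p_n$.
\end{lemma}
\begin{proof}
The ordered points $X_i$ have density $e^{-n}\prod nf(X_i)$. We have $\hat f_n=h$ precisely when no point exceeds $x_N$ and each step $(x,x+\ell]$ contains $k$ points $x+\ell v_i$, such that $v_k=1$ and the empirical distribution function $G$ of the $v_i$ satisfies $G(v)\le v$. Almost surely, exactly one cyclic shift of the $k$ spacings has this property. So the admissible positions have volume $\ell^{k-1}/k!$. As $|\mathrm d\ell|=\ell\dd a/a$ and $n\ell=k/a$, the step contributes
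\[
\frac{k^k}{k!}\,\E\left[\prod_{i=1}^k\frac{f(x+\ell v_i)}a\right]\frac{\mathrm da}a,
\]
where the $v_i$ are uniformly distributed over the admissible positions. Integrating by parts in $k\int\log f(x+\ell v)\dd(G(v)-v)$, we obtain \eqref{eq:law} with
\[
m_j=\E\exp\left\{-k\ell\int_0^1(v-G(v))\frac{|f'(x+\ell v)|}{f(x+\ell v)}\dd v\right\}.
\]
The exponent is $-\lambda_j(1+O(\ell^\alpha))\mathcal A_k$, where $\mathcal A_k=\sqrt k\int(v-G(v))\dd v$.

By the cyclic shift, $\mathcal A_k$ is distributed as the supremum minus the integral of the uniform empirical process of $k$ points. The same functional of a Brownian bridge is distributed as $\mathcal A$, by~\cite{Ve}. The embedding of~\cite{KMT} therefore gives a coupling with $\E\exp(c\sqrt k|\mathcal A_k-\mathcal A|)\le(2k)^C$. Let $M_k$ be the Laplace transform of $\mathcal A_k$. For $\lambda=O(\sqrt k\ell)$, H\"older's inequality with exponents $1/(1-C\ell)$ and $1/(C\ell)$ yields
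\[
M_k(\lambda)\le M(\lambda)^{1-C\ell}(2k)^{C'\ell},
\]
and likewise with $M$ and $M_k$ interchanged. The functions $\log M$ and $\log M_k$ are uniformly Lipschitz on $[0,\infty)$, being convex and decreasing with bounded derivatives at zero. This proves \eqref{eq:m}.
\end{proof}

The same computation describes the steps whose heights lie in an interval $J$ with lower endpoint $b$. They are consecutive, and begin at some $x_0$ that is zero or a data point. By Mecke's formula and independence of increments, their joint law with $x_0$ in the Poisson model is
\begin{equation}\label{eq:partial}
\sigma(\mathrm dx_0)\,R_b(x_N)\prod_{j=1}^Np_{k_j}m_je^{-D_j}\frac{\mathrm da_j}{a_j},
\end{equation}
where $\sigma(\mathrm dx)\le\delta_0(\mathrm dx)+nf(x)\dd x$, and $R_b(x)$ is the probability that $F_n(v)-F_n(x)\le b(v-x)$ for all $v\ge x$.

\begin{lemma}\label{le:crude}
Fix $\theta>0$ and $s\in\R$. For every starting point $x_0$, interval $J\subset(0,\infty)$ and $m\ge2$,
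\[
\sum_{N\ge0}\ \sum_{k_1+\dots+k_N\le m}\int\prod_{j=1}^Ne^{s-\theta D_j}p_{k_j}\frac{\mathrm da_j}{a_j}
\le m^C\exp\Big\{C\big(|J_0|^2m\big)^{1/3}\Big\},
\]
where $J_0=J\cap[f(1),f(0)]$ and the integral is over decreasing heights in $J$ with $x_N\le1$.
\end{lemma}
\begin{proof}
If $a_j>f(0)$, then $D_j\ge k_j(q-1-\log q)$ with $q=f(0)/a_j$. If $a_j<f(1)$, the same holds with $q=f(1)/a_j$. Now $p_k\le(2\pi k)^{-1/2}$ and $\int_0^\infty e^{-\theta k(q-1-\log q)}\dd q/q\le Ck^{-1/2}$. Hence these steps contribute a factor of at most $\exp(C\sum_{k\le m}1/k)$. By Dirichlet's integral, the other steps contribute at most
\[
\sum_{N\ge0}\frac{(C|J_0|\sqrt m)^N}{N!\,\Gamma(N/2+1)},
\]
and Stirling's formula completes the proof.
\end{proof}

From now on, $W=\log^4n$.

\begin{lemma}\label{le:tail}
In the Poisson model, $\p(\sup|Y_n|>y)\le Cne^{-cy^3}$. Moreover, let $J$ be $(0,f(1))$, $(f(0),\infty)$, or $a(I)$ for an interval with $|I|\le5W$. Then
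\[
\sum_{j:\,a_j\in J}(1+D_j)\le\log^5n
\]
outside a negligible event, uniformly in $J$.
\end{lemma}
\begin{proof}
Let $a\in[f(1),f(0)]$. If $\hat U_n(a)\ge g(a)+x$, then for some $v\ge x$ the interval $(g(a),g(a)+v]$ contains at least $nav$ points, whereas their expected number is at most $n(a-cx)v$. The maximal inequality for the exponential martingale with parameter $\log(a/(a-cx))$ bounds the probability of this by $\exp\{-nx\,d(a,a-cx)\}\le e^{-c'nx^3}$. The left tail is handled in the same way, with $a+cx$. Apply this at integer $u$ and at $u=T$. Monotonicity of $u+Y_n(u)$ then gives the first claim.

If $\sup|Y_n|\le\log n$, the steps with heights in $J$ lie in a fixed interval of length $CWn^{-1/3}$. Outside a negligible event, this interval contains at most $m=C'Wn^{2/3}$ points. By \eqref{eq:partial}, Markov's inequality and Lemma~\ref{le:crude} with $s=\theta=1/2$, the remaining probability of failure is at most $n^C\exp(CW-\frac12\log^5n)$.
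\end{proof}

We next introduce the limit model. Let $-\omega_k$ be the zeros of the Airy function, and put
\begin{equation}\label{eq:nu}
\nu(\Delta)=\frac{2M(2\Delta^{3/2})}{\sqrt{2\pi\Delta}}
=4\Delta\sum_{k\ge1}\exp(-2^{1/3}\omega_k\Delta),\qquad\Delta>0.
\end{equation}
The second equality is the formula for $M$ in~\cite{Lo}. Note that $\nu$ is integrable. On an interval $I=[u_-,u_+]$, consider the paths
\[
Y(u)=y-(u-u_-)+\sum_{j:\,u_j\le u}\Delta_j,\qquad u_-<u_1<\dots<u_N\le u_+ .
\]
Let $Q_y$ be the finite measure $\sum_{N\geq0}\prod_j\nu(\Delta_j)\dd\Delta_j\dd u_j$ on these paths, and write $Q_y[\,\cdot\,]$ for integrals against it. For $t<1/2$ and $s\in\R$, define a semigroup on $C_0(\R)$, and its growth rate, by
\[
P_L^{t,s}\phi(y)=Q_y\Big[e^{sN-2(1-2t)\int_0^LY^2}\phi(Y(L))\Big],\qquad
\Psi(t,s)=\lim_{L\to\infty}\frac1L\log\|P_L^{t,s}\|,
\]
where $I=[0,L]$. Its generator acts on Schwartz functions as
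\begin{equation}\label{eq:gen}
-\phi'(y)+e^s\int_0^\infty\phi(y+\Delta)\nu(\Delta)\dd\Delta-2(1-2t)y^2\phi(y).
\end{equation}
None of these objects involves $f$. Finally, with $V$ and $Z$ as in the introduction, let
\[
\psi(t)=\log\E e^{tVZ^2}=\log\frac2{1+\sqrt{1-2t}} .
\]

\begin{lemma}\label{le:Psi}
The function $\Psi$ is finite, convex and real analytic on $(-\infty,1/2)\times\R$. For each $(t,s)$ there are a strictly positive $\varphi\in C_0(\R)$ and a finite measure $\rho$ of full support such that
\begin{equation}\label{eq:gap}
\big\|e^{-L\Psi(t,s)}P_L^{t,s}\phi-\rho(\phi)\varphi\big\|_\infty\le Ce^{-cL}\|\phi\|_\infty
\end{equation}
for all bounded Borel functions $\phi$. Furthermore,
\begin{equation}\label{eq:curve}
\Psi(t,-\psi(t))=0,\qquad t<1/2 .
\end{equation}
\end{lemma}
\begin{proof}
We first construct invariant functions along the curve $s=-\psi(t)$. For imaginary $z$, write $\hat\phi(z)=\int\exp(2^{1/3}zy)\phi(y)\dd y$. Let $\beta=(1-2t)^{-1/2}$. Hadamard's factorization reads
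\[
\Ai(z)=\Ai(0)e^{bz}\prod_k(1+z/\omega_k)e^{-z/\omega_k},
\]
with $b$ real. Hence $\Ai(z)^{-\beta}$ is a positive multiple of the transform of a shifted sum of independent, centered, negatively scaled gamma variables. For $\beta=1$ this observation is used in~\cite{BW}. By the asymptotics of $\Ai$, the function $\Ai^{-\beta}$ is a Schwartz function on the imaginary axis. So it equals $\hat\phi$ for a nonnegative Schwartz function $\phi\ne0$.

Put $w=\Ai'/\Ai$. Then $w'=-\sum_k(z+\omega_k)^{-2}$, and by \eqref{eq:nu} the transform of \eqref{eq:gen} is
\[
2^{1/3}\big\{z\hat\phi-2e^sw'\hat\phi-(1-2t)\hat\phi''\big\}.
\]
Airy's equation gives $w^2=z-w'$, so that $\hat\phi''=\{\beta^2z-\beta(\beta+1)w'\}\hat\phi$. The transform therefore vanishes if $2e^s=1+1/\beta$, that is, if $s=-\psi(t)$. In that case $P_L^{t,s}\phi=\phi$ and $\Psi(t,s)\ge0$.

By H\"older's inequality $\Psi$ is convex, and clearly $\Psi(t,s)\le e^s\int\nu$. Since $\Psi$ is finite at a point of its open domain, it is finite everywhere.

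The paths without jumps contribute to $P_L^{t,s}$ a shift multiplied by a function in $C_0(\R)$, with norm at most $e^{-(1-2t)L^3/6}$. For $L>0$, such an operator followed by convolution with an integrable kernel is compact, by the Arzel\`a--Ascoli theorem. Duhamel's formula shows that the rest of $P_L^{t,s}$ is compact. So $e^{-L\Psi}P_L^{t,s}$ is quasi-compact. It is also irreducible, because a path with one jump can reach any open set. A positive, irreducible, quasi-compact, strongly continuous semigroup with growth bound zero converges in norm, exponentially fast, to a strictly positive projection of rank one~\cite[Section~VI.3]{EN}. This gives \eqref{eq:gap} on $C_0(\R)$. It extends to Borel functions because it is a bound on kernels in total variation.

Applying \eqref{eq:gap} to the invariant function above proves \eqref{eq:curve}. Finally, $P_1^{t,s}$ is analytic in $(t,s)$ for $\operatorname{Re}t<1/2$, and for real parameters $e^{\Psi}$ is a simple, isolated, dominant eigenvalue. Such an eigenvalue is analytic in the parameters~\cite[Chapter~VII]{Ka}.
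\end{proof}

In what follows, $\varphi$ and $\rho$ belong to $(t,s)=(0,0)$, where $\Psi=0$. The measure $\mathrm dy\,Q_y$ is invariant under the reversal $Y(u)\mapsto-Y(L-u)$, so we may normalize $\rho(\mathrm dy)=\varphi(-y)\dd y$. The probability measures
\[
\rho(\mathrm dy)\,e^{-2\int_0^LY^2}\varphi(Y(L))\,Q_y(\mathrm dY)
\]
define a stationary Markov process $Y_\infty$ that is invariant under the reversal. Its jump rates are $\nu(\Delta)\varphi(y+\Delta)/\varphi(y)$. By~\cite[Theorem~4.1]{G89}, as restated in~\cite[Theorem~2.1]{G11}, it is the process $X(u)-u$, where
\[
X(u)=\argmax_{v\in\R}\{\mathbb W(v)-(v-u)^2\}
\]
for a two-sided Brownian motion $\mathbb W$. Its total jump rate is $O(1+y^2)$, by~\cite[Lemma~2.5]{G11}. Since \eqref{eq:gen} vanishes for $\varphi$, this implies
\begin{equation}\label{eq:phi}
|(\log\varphi)'(y)|\le C(1+y^2).
\end{equation}

The moment generating function of $(4\int_0^LY_\infty^2,N)$ is $\rho(P_L^{t,s}\varphi)$. By the same perturbation theory, its logarithm is $L\Psi(t,s)+O(1)$ for large integer $L$, uniformly in a complex neighborhood of the origin. So $\nabla\Psi(0,0)$ and $\nabla^2\Psi(0,0)$ are the mean and the limiting covariance matrix of this pair per unit time. Put $\mu=4\E[X(0)^2]\approx1.054$. We differentiate \eqref{eq:curve} twice, using $\psi'(0)=1/2$ and $\psi''(0)=3/4$, and find that at the origin
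\begin{equation}\label{eq:deriv}
\nabla\Psi=(\mu,2\mu),\qquad4\Psi_{tt}-4\Psi_{ts}+\Psi_{ss}=6\mu .
\end{equation}
The first relation is Lemma~2.4 of~\cite{G11}.

We now compare $Q_y$ with the exact law, for two choices of cutoffs:
\begin{equation}\label{eq:KB}
(K,B)=(n^{1/8},\,n^{1/3}\log n)\qquad\text{or}\qquad(K,B)=(\log^2n,\,\log^5n).
\end{equation}
Let $I=[u_-,u_+]\subset[0,T]$ with $|I|\le B$. A path on $I$ is \emph{regular} if $|Y|\le K$, $N\le B$ and $1\le u+Y(u)\le T-1$ throughout. Let $r$ be a constant with $|r-1|\le Kn^{-1/3}$; we take $r=1$ unless stated otherwise. To steps that start at $x_0=\tau^{-1}(u_-+y)$ and have heights $a_j=r\,a(u_j)$ with $u_j\in I$, associate the path that equals $\tau(x_j)-u$ after its $j$th jump. Let $Q_y^n$ be the image of $\prod_jp_{k_j}m_j\dd a_j/a_j$ under this map.

Conversely, for a path $Y$ put
\[
x_j'=\tau^{-1}(u_j+Y(u_j)),\qquad\kappa_j=na_j(x_j'-x_{j-1}'),\qquad k_j=\lceil\kappa_j\rceil,
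\]
with $x_0'=x_0$. Let $Y^\sharp$ be the path associated with these $(k_j,a_j)$. It has the same jump times as $Y$. If one of the two paths is regular, then
\begin{equation}\label{eq:round}
0\le x_j-x_j'\le CB/n,\qquad\sup|Y^\sharp-Y|\le CBn^{-2/3}.
\end{equation}

\begin{lemma}\label{le:comp}
Let $\eta=CB\{\epsilon_K(\sqrt K+\log n)+n^{-2/9}\}$. For every functional $\Phi\ge0$,
\begin{align}
Q_y^n[\Phi(Y);\,Y\text{ regular}]&\le e^\eta Q_y[\Phi(Y^\sharp);\,Y^\sharp\text{ regular}],\label{eq:up}\\
Q_y^n[\Phi(Y)]&\ge e^{-\eta}Q_y[\Phi(Y^\sharp);\,Y\text{ regular, all }\Delta_j\ge n^{-4/9}].\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
The map $(\Delta_j)\mapsto(\kappa_j)$ is triangular, with diagonal derivatives $na_j/\gamma(x_j')$. All the points attached to the $j$th jump lie within $CKn^{-1/3}$ of each other. Hence, up to factors $1+O(\epsilon_K)$,
\[
\kappa_j=\frac{nf}\gamma\Delta_j,\qquad
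\mathrm d\kappa_j=\frac{nf}\gamma\dd\Delta_j,\qquad
\frac{|\mathrm da_j|}{a_j}=\frac{|f'|}{f\gamma}\dd u_j .
\]
Since $nf'^2=4f\gamma^3$, it follows that
\[
\frac{\mathrm d\kappa_j}{\sqrt{2\pi\kappa_j}}\frac{|\mathrm da_j|}{a_j}
=(2+O(\epsilon_K))\frac{\mathrm d\Delta_j\dd u_j}{\sqrt{2\pi\Delta_j}},\qquad
\lambda_j=(2+O(\epsilon_K))\Delta_j^{3/2}+O(n^{-1/2}).
\]
By \eqref{eq:m}, $|\log m_j-\log M(2\Delta_j^{3/2})|\le C\epsilon_K(\Delta_j^{3/2}+\log n)$. As $\Delta_j\le3K$ and $\sum\Delta_j\le CB$, these errors add up to $O(\eta)$. It remains to compare the sum over $k_j$ with the integral over $\kappa_j$. For $k-1<\kappa\le k$, Stirling's formula gives $1-C/\kappa\le p_k\sqrt{2\pi\kappa}\le1$. The upper bound yields \eqref{eq:up}. The lower bound yields \eqref{eq:low}, because there $\kappa_j\ge cn^{2/9}$.
\end{proof}

For the first choice in \eqref{eq:KB}, $\eta=o(T)$. For the second, $\eta=O(n^{-\zeta})$ whenever $\zeta<\min(\alpha/3,2/9)$, and we fix such a $\zeta>1/6$.

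To apply \eqref{eq:low}, we delete the jumps smaller than $n^{-4/9}$ and call the result $Y^\flat$. If $N\le B$, this moves the path by at most $Bn^{-4/9}$. By the product form of $Q_y$, and because $\int_0^x\nu\le C\sqrt x$,
\begin{equation}\label{eq:del}
Q_y[e^{sN}\Phi(Y^\flat)]=e^{O(Bn^{-2/9})}Q_y[e^{sN}\Phi(Y);\,\text{all }\Delta_j\ge n^{-4/9}].
\end{equation}

The last lemma is needed only for the central limit theorem. Its point is that the error is $o(n^{-1/6})$, even for functionals that count jumps.

\begin{lemma}\label{le:local}
Let $I_0\subset[2W,T-2W]$ be an interval of length at most $W$. Let $\Phi$ be a $[0,1]$-valued functional of the path on $I_0$, such that $|\Phi(Y)-\Phi(Y')|\le\sup|Y-Y'|$ for paths with the same jump times. Then, in the Poisson model,
\[
|\E\Phi(Y_n)-\E\Phi(Y_\infty)|\le Cn^{-\zeta}.
\]
\end{lemma}
\begin{proof}
Use the second choice in \eqref{eq:KB}. Enlarge $I_0$ by $W$ on each side to obtain $I=[u_-,u_+]$, and put $b=a(u_+)$. Let $\Theta(a,x)=n\int_{g(a)}^xd(a,f(v))\dd v$. Integrating $\mathrm d\Theta$ along the graph of the step function gives, for the steps with heights in $a(I)$,
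\[
\sum_jD_j=S(Y)+\Theta(b,x_N)-\Theta(a(u_-),x_0),
\]
where $S(Y)$ is the left side of \eqref{eq:layer} with $\phi=\log$. By \eqref{eq:partial}, the law of $Y_n$ on $I$, given $Y_n(u_-)=y$, is therefore
\[
c_y\,e^{-S(Y)}\mathcal R(Y(u_+))\,Q_y^n(\mathrm dY).
\]
Here $c_y$ is a normalizing constant, and $\mathcal R(z)=e^{-\Theta(b,x)}R_b(x)$ with $x=\tau^{-1}(u_++z)$.

Since $f$ decreases, $R_b$ is non-decreasing. Comparison with a homogeneous Poisson process and the ballot theorem give $1-f(x)/b\le R_b(x)\le1$. Also $|\mathrm d\Theta(b,x)/\mathrm dz|\le Cz^2$. Let $\chi(z)=\mathcal R(z)$ for $|z|\le\log n+1$, and $\chi(z)=0$ otherwise. Then $\|\chi\|_\infty\le e^{C\log^3n}$ and $\chi\ge cn^{-1/3}$ on $[1,2]$. Together with \eqref{eq:phi}, this gives
\begin{equation}\label{eq:size}
\varphi(y)\rho(\chi)\ge e^{-C\log^3n}\|\chi\|_\infty,\qquad|y|\le\log n .
\end{equation}

Put $\delta=CBn^{-4/9}$. If $|z|\le\log n+1$ and $z\le z'\le z+2\delta$, then $\mathcal R(z)\le(1+Cn^{-\zeta})\mathcal R(z')$. Let $\mathcal E$ be the event that $|Y_n|\le\log n$ and $N\le B$ on $I$. From \eqref{eq:layer} and \eqref{eq:round}--\eqref{eq:del} we obtain, for $|y|\le\log n$,
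\begin{align*}
\E[\Phi(Y_n);\mathcal E\mid Y_n(u_-)=y]
&\le(1+Cn^{-\zeta})\,c_yQ_y\big[(\Phi+\delta)e^{-2\int Y^2}\chi(Y(u_+)+\delta)\big],\\
1&\ge(1-Cn^{-\zeta})\,c_yQ_y\big[e^{-2\int Y^2}\chi(Y(u_+)-\delta);\,|Y|\le K-1,\,N\le B\big].
\end{align*}
A path descends only at unit speed. So if its endpoints are $O(\log n)$ and it reaches $\pm(K-1)$, then $\int Y^2\ge cK^3$. Consequently, removing the two restrictions changes the last integral by at most $e^{CW}(e^{-cK^3}+e^{-B})\|\chi\|_\infty$.

Now apply \eqref{eq:gap} on both components of $I\setminus I_0$. The errors are $O(e^{-cW}\|\chi\|_\infty)$, and \eqref{eq:phi} gives $\rho(\chi(\cdot\pm\delta))=(1+O(n^{-\zeta}))\rho(\chi)$. In view of \eqref{eq:size}, the two integrals equal $\varphi(y)\rho(\chi)$ times $\E\Phi(Y_\infty)+O(n^{-\zeta})$ and $1+O(n^{-\zeta})$, respectively. The complement of $\mathcal E$ is negligible by Lemma~\ref{le:tail}. Hence $\E\Phi(Y_n)\le\E\Phi(Y_\infty)+Cn^{-\zeta}$. The reverse inequality follows by considering $1-\Phi$.
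\end{proof}

\section{Main results}\label{sec:main}
Recall that $T_n$ is given by \eqref{eq:T}, and that $\Psi(t,s)$ is the principal eigenvalue of \eqref{eq:gen}.

\begin{theo}\label{th:main}
Assume (A1) and (A2). For all $t<1/4$ and $s\in\R$,
\[
\lim_{n\to\infty}\frac1{T_n}\log\E\exp(tA_n+sN_n)=\Psi(t,s).
\]
In particular,
\begin{equation}\label{eq:wald}
\E\left[e^{tA_n}\left(\frac{1+\sqrt{1-2t}}2\right)^{N_n}\right]=e^{o(n^{1/3})}.
\end{equation}
The convergence is uniform over densities that satisfy (A1) and (A2) with common bounds.
\end{theo}
\begin{proof}
We use the first choice in \eqref{eq:KB}. All estimates below depend on $f$ only through the bounds mentioned in the theorem. Relation \eqref{eq:wald} follows from the first claim and \eqref{eq:curve}.

\emph{Upper bound.} Since $A\le4D$, we have $D-tA\ge\theta D$ with $\theta=1-4\max(t,0)>0$. Lemmas~\ref{le:law} and~\ref{le:crude} then give $\E e^{tA_n+sN_n}\le e^{CT}$, for every $t<1/4$ and every $s$. By this and Lemma~\ref{le:tail}, the events $\{N_n>B\}$ and $\{\sup|Y_n|>K\}$ have probability at most $e^{-cT\log n}$. H\"older's inequality allows us to discard them. On the remaining event, $Y_n$ is regular on $I=[2K,T-2K]$.

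Put $\varepsilon=CKn^{-1/3}$. Uniformly in $a\ge0$ and $b\in[f(1),f(0)]$,
\[
d(a,b)-4t(\sqrt a-\sqrt b)^2\ge(1-2t-o(1))\frac{\min(|a-b|,\varepsilon)^2}{2b}.
\]
For $|a-b|\le\sqrt\varepsilon$ this is a Taylor expansion, and otherwise the left side is at least $\theta d(a,b)\ge c\varepsilon$. In the region of integration of \eqref{eq:layer}, the level $a$ lies between $f(x)$ and $\hat f_n(x)$, and within $\varepsilon$ of $f(x)$. Taking $\phi(q)=q-1$, we conclude that $D-tA\ge2(1-2t-o(1))\int_IY_n^2$. Combine this convexly with $D-tA\ge\theta D$. For each $t'\in(t,1/4)$, we find $\theta'>0$ such that for large $n$,
\[
D-tA\ge2(1-2t')\int_IY_n^2+\theta'\sum_{j:\,a_j\notin a(I)}D_j .
\]

Insert this in \eqref{eq:law}. Of the constraint $\sum k_j=n$, retain only that the steps on either side of $a(I)$ contain at most $n$ points. Integrate out the three groups of steps from right to left. By Lemma~\ref{le:crude} with $|J_0|\le CKn^{-1/3}$, each outer group contributes $e^{o(T)}$, whatever its starting point. By \eqref{eq:up} and \eqref{eq:round}, the middle group contributes at most $e^{o(T)}\|P_{|I|}^{t',s}\|$. Thus the limit superior is at most $\Psi(t',s)$, and we let $t'\downarrow t$.

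\emph{Lower bound.} We must construct step functions that carry exactly $n$ observations. The key is that normalization essentially cannot increase the Hellinger distance: for a density $p$ and $q>0$,
\begin{equation}\label{eq:norm}
\int(\sqrt{qp}-\sqrt f)^2=(\sqrt q-1)^2+\sqrt q\int(\sqrt p-\sqrt f)^2 .
\end{equation}

Let $I=[4,T-4]$, $b_0=f(0)+n^{-1/3}\log^2n$ and $b_1=f(1)-n^{-1/3}\log^2n$. Fix an initial step with $k_0=\lceil nb_0\tau^{-1}(4)\rceil$ points and height $a_0\in[b_0,b_0+n^{-1/3}]$. It ends at a point $x_0$ for which $y=\tau(x_0)-4=o(1)$.

Weight the paths on $I$ by $e^{sN-2(1-2t)\int Y^2}Q_y$. By \eqref{eq:gap}, those with $|Y(T-4)|\le1$ have weight at least $ce^{T\Psi(t,s)}$. Those with $N+\int Y^2>B/2$ have weight at most $e^{CT-cB}$. For the others, deleting the small jumps changes $\int Y^2$ by $o(T)$, by the Cauchy--Schwarz inequality. So by \eqref{eq:del}, the set
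\[
\mathcal S=\Big\{|Y(T-4)|\le2,\ \ N+\int_IY^2\le B,\ \ \text{all }\Delta_j\ge n^{-4/9}\Big\}
\]
has weight at least $e^{T\Psi(t,s)-o(T)}$. Its paths are regular, because reaching $\pm K$ would force $\int Y^2\ge(K^3-8)/3>B$.

For $Y\in\mathcal S$, let $h_Y$ equal $a_0$ on $[0,x_0]$, $a(u_j)$ on $(x_{j-1}',x_j']$, and $b_1$ on $(x_N',1]$. The levels outside $a(I)$ contribute $O(\log^4n)$ to $A(h_Y)$, so \eqref{eq:layer} gives
\[
A(h_Y)=4\int_IY^2+o(T).
\]
In particular, $|\int h_Y-1|\le C\sqrt{B/n}$. By the pigeonhole principle there is a constant $r=1+O(\sqrt{B/n})$ such that the paths with $|r-1/\int h_Y|\le1/n$ carry a fraction $1/n$ or more of the weight of $\mathcal S$. For these paths, \eqref{eq:norm} yields $A(rh_Y)\le4\int_IY^2+o(T)$.

Round such a path with this value of $r$, and place the steps of $Y^\sharp$ after the initial step. The number of observations left over is
\[
k=n-k_0-\sum_{j=1}^Nk_j=nrb_1(1-x_N)+O(B),
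\]
where $1-x_N$ is of exact order $n^{-1/3}$. Put them in one final step that ends in $[1-1/n,1]$. Its height is $rb_1+O(n^{-1/3}\log n)$, and ranges over an interval of length at least $cn^{-2/3}$. By the choice of $b_0$ and $b_1$, the resulting function $h$ is decreasing, and it is a density.

Apart from an interval of length at most $1/n$, both $h$ and $rh_Y$ are within $CKn^{-1/3}$ of $f$. Moreover, $\int|h-rh_Y|\le CB/n$ by \eqref{eq:round}. Therefore $n\int(\sqrt h-\sqrt{rh_Y})^2=O(K\log n)$, and
\[
D(h)-tA(h)=(\tfrac12-t)A(h)+o(T)\le2(1-2t)\int_IY^2+o(T).
\]
By \eqref{eq:m}, the initial and the final step each have mass at least $n^{-C}$ under $p_km\dd a/a$. In \eqref{eq:law}, we integrate over the final step, apply \eqref{eq:low} to the middle steps, and then integrate over $a_0$. This gives $\E e^{tA_n+sN_n}\ge e^{T\Psi(t,s)-o(T)}$.
\end{proof}

Although $\Psi$ is analytic up to $t=1/2$, the restriction $t<1/4$ is not an artifact of the proof. It reflects a change in the way a large loss can be produced.

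\begin{cor}\label{cor:ldp}
Assume (A1) and (A2). Then $8nH^2(\hat f_n,f)/T_n$ satisfies the large deviation principle with speed $T_n$ and rate function
\[
\mathcal I(x)=\sup_{t\le1/4}\{tx-\Psi(t,0)\},
\]
which does not depend on $f$. Let $x_c=\Psi_t(1/4,0)$. Then $\mu<x_c<\infty$, the function $\mathcal I$ is strictly convex on $(0,x_c)$ and vanishes only at $\mu$, and
\[
\mathcal I(x)=\mathcal I(x_c)+\tfrac14(x-x_c),\qquad x\ge x_c .
\]
\end{cor}
\begin{proof}
For $t<-1$, convexity and \eqref{eq:curve} give
\[
0\le\tfrac13\Psi(3t,0)+\tfrac23\Psi\big(0,-\tfrac32\psi(t)\big)\le\tfrac13\Psi(3t,0)+C|t|^{3/4}.
\]
Hence the nonnegative, non-decreasing function $\Psi_t(\cdot,0)$ tends to zero at $-\infty$. It is analytic and equals $\mu$ at zero, so it maps $(-\infty,1/4)$ bijectively onto $(0,x_c)$. The stated properties of $\mathcal I$ follow.

The large deviation upper bound is Chernoff's bound. If $x=\Psi_t(t,0)$ with $t<1/4$, then Theorem~\ref{th:main} implies that $A_n/T\to x$ in probability under the law tilted by $e^{tA_n}$. This gives the lower bound at each point of $(0,x_c)$. It extends to $0$ because $\mathcal I$ is convex and lower semicontinuous, and $\mathcal I=\infty$ on $(-\infty,0)$.

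Now let $x\ge x_c$, and write $x=x'+4z$ with $0<x'<x_c$. Choose $b=b_n$ with $n(1-F(b))=zT$. With probability $e^{-zT+o(T)}$, no observation exceeds $b$. Given this event, we have a sample from the density $f_b=f/F(b)$ on $[0,b]$, and
\[
1-H^2(\hat f_n,f)=\sqrt{F(b)}\,\big(1-H^2(\hat f_n,f_b)\big).
\]
Thus $A_n=(1+o(1))\{4zT+8nH^2(\hat f_n,f_b)\}$. Rescale $f_b$ to $[0,1]$. This leaves the loss unchanged, and the corresponding speed is $(1+o(1))T$. By the uniformity in Theorem~\ref{th:main}, the lower bound at $x'$ applies to $f_b$. So $A_n/T$ lies in any given neighborhood of $x$ with probability at least $\exp\{-T(\mathcal I(x')+z+o(1))\}$. Let $x'\uparrow x_c$.
\end{proof}

We turn to the normal scale, where \eqref{eq:deriv} produces a statistic free of unknown constants.

\begin{theo}\label{th:clt}
Assume (A1) and (A2). Then, in distribution,
\[
T_n^{-1/2}\big(A_n-\mu T_n,\ N_n-2\mu T_n\big)\to\mathcal N\big(0,\nabla^2\Psi(0,0)\big).
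\]
Consequently,
\[
\frac{16nH^2(\hat f_n,f)-N_n}{\sqrt{3N_n}}\to\mathcal N(0,1),\qquad
4\sqrt n\,H(\hat f_n,f)-\sqrt{N_n}\to\mathcal N(0,\tfrac34).
\]
\end{theo}
\begin{proof}
For a path $Y$ and an integer $i$, let
\[
\xi_i(Y)=\left(4\int_i^{i+1}Y^2-\mu,\quad\#\{\text{jumps in }(i,i+1]\}-2\mu,\quad\int_i^{i+1}Y\right).
\]
The sequence $\xi_i(Y_\infty)$ is stationary and centered, and its covariances decay exponentially by \eqref{eq:gap}. Its long-run covariance matrix has upper left block $\nabla^2\Psi(0,0)$. The reversal changes the sign of the third coordinate only, so the long-run covariances between that coordinate and the other two vanish.

All sums below are restricted to $3W\le i\le T-3W$. Outside a negligible event, $\sup|Y_n|\le\log n$ and $n(1-F(x_N))\le\log^2n$. The levels omitted from the sums then contribute to $A_n$ at most $4\log^2n+4\sum D_j$, summed over the steps with heights outside $a([4W,T-4W])$. By Lemma~\ref{le:tail}, \eqref{eq:layer} and $\alpha>1/2$, the first two coordinates of $\sum_i\xi_i(Y_n)$ therefore differ from $(A_n-\mu T,N_n-2\mu T)$ by $o_P(\sqrt T)$.

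Define $\xi_i^*$ as $\xi_i(Y_n)$, but with the maximization in $\hat U_n$ restricted to $\tau(x)\in[i-\log n,i+1+\log n]$, and with the number of jumps capped at $\log^5n$. Outside a negligible event, $\xi_i^*=\xi_i(Y_n)$ for all $i$.

Consider first the Poisson model. There the $\xi_i^*$ are $(3\log n)$-dependent and bounded by $C\log^5n$. Apply Lemma~\ref{le:local} to the coordinates of $\xi_i$ and to their products, after clipping the path at $\pm\log n$ and capping the counts. These truncations are also negligible for $Y_\infty$, since its jump counts have exponential moments and $\p(|X(0)|>y)\le Ce^{-cy^3}$, see~\cite{G89}. So the means and covariances of the $\xi_i^*$, at lags up to $3\log n$, differ from those of the $\xi_i(Y_\infty)$ by $O(n^{-\zeta}\log^Cn)$. As $\zeta>1/6$, the absolute means add up to $o(\sqrt T)$. Every cumulant of a sum of the $\xi_i^*$ with bounded weights is $O(T\log^Cn)$. Hence, for $0<x<1$ and continuous $w$, the vector
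\[
T^{-1/2}\sum_{i\le\tau(x)-2\log n}\big(\xi_{i1}^*,\ \xi_{i2}^*,\ w(i/T)\,\xi_{i3}^*\big)
\]
is asymptotically centered normal. Its first two coordinates, which we denote by $S_n(x)$, have limiting covariance $(\tau(x)/T)\nabla^2\Psi(0,0)$ and are asymptotically independent of the third.

The third coordinate controls the number of points in $[0,x]$. Indeed,
\[
\max_v\{F_n(v)-av\}-\max_v\{F(v)-av\}
\]
has derivative $g(a)-\hat U_n(a)$ for almost all $a$, and lies between the values of $F_n-F$ at $g(a)$ and at $\hat U_n(a)$. By asymptotic equicontinuity of $\sqrt n(F_n-F)$,
\[
Z_n:=\sqrt n(F_n-F)(x)=\sqrt n\int_{f(x)}^{f(0)}(\hat U_n(a)-g(a))\dd a+o_P(1).
\]
Choose $w(u/T)=\sqrt{nT}\,(|f'|/\gamma^2)(\tau^{-1}(u))$; this function $w$ does not depend on $n$. The integral term then differs from the third coordinate by $O_P(n^{1/6-\alpha/3}\log^Cn)=o_P(1)$. So $S_n(x)$ and $Z_n$ are asymptotically independent.

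We return to the sample by the standard likelihood ratio argument. On $[0,x]$, its density with respect to the Poisson model is
\[
p_n^{-1}\,\p\big(\mathrm{Poisson}(n-nF(x))=k\big),\qquad k=n-nF_n(x).
\]
By the local limit theorem, this is a bounded continuous function of $Z_n$, up to a uniform $o(1)$. Hence $S_n(x)$ has the same limit for the sample. For $x>1/2$, the remaining terms depend only on the points in $[1/2,1]$, where the corresponding density is bounded by a constant independent of $x$. Their normalized sum therefore has second moment at most $C(1-x)+o(1)$. Letting $x\uparrow1$ proves the first claim.

By \eqref{eq:deriv}, $(2A_n-N_n)/\sqrt T\to\mathcal N(0,6\mu)$, while $2A_n/T$ and $N_n/T$ both tend to $2\mu$. The other two claims follow.
\end{proof}

The two scales are covered by a single $p$-value. Let $\bar G_k(x)=\p(\sum_{i\le k}V_iZ_i^2\ge x)$, where the $(V_i,Z_i)$ are independent copies of $(V,Z)$.

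\begin{cor}\label{cor:p}
Assume (A1) and (A2), and let $q_n=\bar G_{N_n}(8nH^2(\hat f_n,f))$. Then $q_n$ is asymptotically uniform on $[0,1]$. Moreover, there is a universal $z_0>0$ such that
\[
\lim_{n\to\infty}\frac1{T_n}\log\p\big(q_n\le e^{-zT_n}\big)=-z,\qquad0<z<z_0 .
\]
\end{cor}
\begin{proof}
The first claim follows from Theorem~\ref{th:clt}, because $VZ^2$ has mean $1/2$ and variance $3/4$. For the second, take a small closed disc around $(\mu,2\mu)$ on which the ratio of the first coordinate to the second stays below $\psi'(1/8)$. By Theorem~\ref{th:main}, $(A_n,N_n)/T$ lies outside this disc with probability at most $e^{-z_1T}$ for large $n$, where $z_1>0$ is universal. Uniformly inside the disc, Cram\'er's theorem gives
\[
-\log q_n=\max_{0\le t\le1/8}\{tA_n-\psi(t)N_n\}+o(T).
\]
Markov's inequality and \eqref{eq:wald}, applied on a fine finite grid of values of $t$, give the upper bound for $z<z_1$.

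For the lower bound, tilt the law by $e^{tA_n-\psi(t)N_n}$. By Theorem~\ref{th:main} and \eqref{eq:curve}, $(A_n,N_n)/T$ then tends in probability to $y_t(\psi'(t),1)$, where $y_t=\Psi_s(t,-\psi(t))$. For small $t>0$ this point is interior to the disc. Put $z_t=y_t(t\psi'(t)-\psi(t))$. Undoing the tilt shows that for every $\varepsilon>0$ and large $n$,
\[
\p\big(q_n\le e^{-(z_t-\varepsilon)T}\big)\ge e^{-(z_t+\varepsilon)T}.
\]
Since $z_t$ is continuous, positive for small $t>0$ and zero at $t=0$, it takes all small positive values.
\end{proof}

\section{Discussion}\label{sec:disc}
In our notation, the limiting variance found in~\cite{LM} is $\Psi_{tt}/(32\Psi_t)$ at the origin. It is free of $f$ because the mean and the variance of $A_n$ are both universal multiples of $T_n$. Theorem~\ref{th:main} shows that the same proportionality holds for the whole cumulant generating function on $t<1/4$. The reason lies in \eqref{eq:layer}. On the time scale $\tau$, on which the inverse process is locally stationary, the Hellinger loss has constant weight, and so does the number of steps.

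The linear part of the rate function, on the other hand, is invisible in the weighted $L_2$-approximation used in~\cite{LM}. Where $\hat f_n$ is close to $f$ we have $A\approx2D$, but on an interval where $\hat f_n$ vanishes we have $A=4D$. This is why the limit model has exponential moments up to $t=1/2$, while for the estimator the formula stops at $t=1/4$. We have no closed form for $\Psi(t,0)$ or $x_c$. The proof of Lemma~\ref{le:Psi} transforms the eigenvalue problem into a second order differential equation whose potential contains $(\log\Ai)''$. A link between this jump kernel and inverse scattering was pointed out in~\cite{MS}.

Theorem~\ref{th:clt} gives a confidence set that requires no estimate of $f'$ and no simulated constant. If $z$ is a standard normal quantile, then the Hellinger ball around $\hat f_n$ with radius
\[
\frac{2\sqrt{N_n}+\sqrt3\,z}{8\sqrt n}
\]
has the corresponding asymptotic coverage at each $f$ that satisfies (A1) and (A2). Corollary~\ref{cor:p} refines the normal quantile for very small levels. Note that \eqref{eq:wald} is an approximate identity of Wald type; it does not describe the conditional law of $A_n$ given $N_n$.

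Strict decrease matters here. For the uniform density, both $n\int(\hat f_n-1)^2$ and $N_n$ grow like $\log n$, see~\cite{GP,G11}, so that each step contributes one unit of loss on average instead of one half. Finally, our proofs use the exact law of the sample. The general setting of~\cite{Du,LM} assumes only a Gaussian approximation with polynomial tail bounds, and an extension to the other models in that setting would need information specific to each of them.

\end{document}
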